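# Sampling-Based Winner Prediction in Elections with Arbitrarily Many Tiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a tiered election, precincts are grouped into districts, districts into regions, and so on. Each unit is decided by a weighted vote of the units directly below it. We show that the winner of every two-candidate tiered election can be predicted from $\mathrm{poly}(1/\varepsilon)\log\frac1\delta$ sampled votes, given that the margin of victory is at least an $\varepsilon$ fraction of the voters. The bound is independent of the number of tiers, the shape of the hierarchy, the weights and the quotas. The algorithm does not even need to know how many people voted in any precinct.

We then show that the near-quadratic rate known for one and two tiers does not persist. With simple majority at every tier, $\Omega(\varepsilon^{-2-c})$ samples are necessary, for a constant $c>0$, if either the turnout or the margin is unknown. For regular majority hierarchies with unknown margin, the exponent is $2$ exactly when the number of tiers is $o(\log\frac1\varepsilon)$. Finally, with general quotas and unknown margin, no bound in terms of $\varepsilon$ alone exists. This last result gives a Boolean read-once formula whose satisfaction is not testable.

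## 1 Introduction

Polling is useful because the sample size depends on how close an election is, and not on how large it is. For a direct election whose result survives any change to an $\varepsilon$ fraction of the votes, $\Theta(\varepsilon^{-2}\log\frac1\delta)$ samples are necessary and sufficient [2].

Dey, Kar and Sanyal [4] asked what happens when votes are first aggregated in districts. They gave an algorithm using $\tilde O(\varepsilon^{-4})$ samples, and proved a matching lower bound for a restricted class of algorithms. De, Kar and Sanyal [3] recently reduced the cost to $\tilde O(\varepsilon^{-2})$ for a constant number of candidates, even when the margin is unknown. One layer of districts is therefore almost free.

Federations and delegate conventions often have several layers, with unequal voting weights and supermajority quotas. Can every such system be polled with a sample size that depends only on the margin? If so, are the additional layers also free? Applying a district algorithm tier by tier answers neither question, since it loses a factor at every tier and the number of tiers is unbounded. For two candidates, we answer the first question positively. We answer the second negatively when either the margin or the turnout is unknown.

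### 1.1 Our Contribution

A *tiered election* between candidates A and B is described by a rooted tree. Its leaves are *precincts*, each with an odd number of voters and decided by majority. Each internal node gives nonnegative weights to its children and has a quota, which is positive and at most the total weight. Candidate A wins the node if the children won by A reach the quota, and B wins it otherwise. The winner of the root wins the election.

The number of *tiers* is the depth of the tree, and $N$ is the number of voters. The *margin of victory*, MOV, is the least number of votes whose alteration changes the winner.

An algorithm knows the tree, the weights and the quotas. To take a *sample*, it adaptively chooses a precinct and receives a uniformly random vote from it. The *turnout is hidden* if the algorithm is not told the precinct sizes. With one-voter precincts, this is the usual query model.

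A *regular election* has a complete $k$-ary tree for some odd $k\ge3$, one-voter precincts, and unweighted majority at every node.

We study the two prediction problems of [4].

**Definition 1 ($(\varepsilon,\delta)$-Winner Prediction).** Under the promise $\mathrm{MOV}\ge\varepsilon N$, output the winner with probability at least $1-\delta$.

**Definition 2 ($\delta$-Winner Prediction).** With no promise, output the winner with probability at least $1-\delta$. An algorithm *uses $q$ samples at margin $\varepsilon$* if, whenever $\mathrm{MOV}\ge\varepsilon N$, it outputs the winner within $q$ samples with probability at least $1-\delta$.

Our results are as follows.

1. There is an absolute constant $C$ such that $(\varepsilon,\delta)$-Winner Prediction can be solved with $O(\varepsilon^{-C}\log\frac1\delta)$ samples for all tiered elections, even with hidden turnout [Theorem 1].
2. Each additional tier can cost a constant factor. For some $\kappa>1$, $\delta$-Winner Prediction on regular elections with $d$ tiers needs $\Omega(\kappa^d\varepsilon^{-2})$ samples, for $d$ up to a constant multiple of $\log\frac1\varepsilon$. The same holds for $(\varepsilon,\delta)$-Winner Prediction with hidden turnout [Theorem 3]. In particular, $C$ must exceed $2$.
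3. On regular elections, $\delta$-Winner Prediction always has polynomial sample complexity [Theorem 2]. That complexity is $\varepsilon^{-2-o(1)}$ if and only if $d=o(\log\frac1\varepsilon)$ [Corollary 1].
4. With general quotas, $\delta$-Winner Prediction needs $\Omega(\log\log N)$ samples even at constant margin [Theorem 4]. The promise in the first result therefore cannot be removed.

All the lower bounds hold for arbitrary adaptive algorithms. Our $C$ is large and our $\kappa$ is close to $1$; we do not determine the optimal exponents.

### 1.2 Related Work

The closest works are [3, 4]. They allow more than two candidates, but treat a single layer of unweighted districts. Freestone, Leung and Vukcevic [8] design risk-limiting audits for such a layer. Weighted hierarchies have been studied from the viewpoint of voting power [15].

A tiered election is a read-once formula of linear threshold gates. Fischer, Goldhirsh and Lachish [7] showed that satisfaction of a Boolean read-once formula is testable if its gates have bounded arity or are And/Or gates. They constructed untestable read-once formulas over four- and five-letter alphabets. Theorem 4 gives a Boolean example, and, like theirs, it hides the level of the tree at which something happens. Theorem 1 shows that a margin on both sides removes this obstacle.

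Several ingredients have known origins.

- Our measure of robustness is a recursive form of fractional certificate complexity [1, 9, 16].
- Lemma 4 is the ultrafilter argument behind Arrow's theorem [11].
- Keeping the heavy inputs of a threshold function and sampling the light ones is a standard approximation technique [5]. Here we need a version that preserves a worst-case certificate.
- Section 4 iterates the trade-off between seat lead and district margin identified in [3].
- Section 5.1 uses a broadcast process on a tree [6]. Moitra, Perry and Wein [14] showed that apparently helpful changes to such a process can make inference harder. Lee and Valiant [12] studied the difficulty of counting positive coins whose biases are unequal. Our construction turns a difficulty of that kind into a loss at every tier.

## 2 Preliminaries

We assume $\delta\le\frac13$. We write $z(S)=\sum_{u\in S}z_u$ and use the convention $0\cdot\infty=0$.

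**Gates.** A *gate* consists of a finite set $U$ of *slots*, weights $w_u\ge0$, and a real quota $\theta$. Each slot is attached to a node of the tree, and several slots may share a node. The gate of an internal node has one slot per child.

A set $S\subseteq U$ is *A-winning* if $w(S)\ge\theta$. It is *B-winning* if $U\setminus S$ is not A-winning, that is, if $w(S)>w(U)-\theta$. The gate is *constant* if $\emptyset$ is winning for some candidate. It is a *dictatorship of $u$* if the A-winning sets are exactly those containing $u$. The same is then true of the B-winning sets.

To *fix* slot $u$ to B is to delete it. To fix it to A is to delete it and lower $\theta$ by $w_u$.

**Certificates.** For a candidate $P$, a *$P$-certificate* of a gate is a vector $z\ge0$ such that $z(S)\ge1$ for every set $S$ that is winning for the opponent of $P$. Its *mass* is $z(U)$.

Let $N_v$ be the number of voters below node $v$, and let $\mathrm{MOV}_v$ be the margin of the election at $v$. We define numbers $R_v^P$ from the bottom up.

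- At a precinct, $R^P_v=N_v/\mathrm{MOV}_v$ if $P$ wins it, and $R_v^P=\infty$ otherwise.
- The *cost* of a $P$-certificate $z$ is $\sum_u z_uR^P_u$. At an internal node, $R_v^P$ is the least cost of a $P$-certificate of its gate.

**Lemma 1.** Always $R_v^P\ge1$. If $P$ wins $v$, then $R^P_v\le N_v/\mathrm{MOV}_v$.

*Proof.* Both claims hold at precincts, and we proceed by induction. The set of all children is winning for both candidates, so every certificate has mass at least $1$. This gives the first claim.

For the second, put $z_u=\mathrm{MOV}_u/\mathrm{MOV}_v$ if $P$ wins $u$, and $z_u=0$ otherwise. Handing the opponent all children in one of its winning sets overturns $v$, so $z$ is a certificate. Its cost is at most $\sum_uN_u/\mathrm{MOV}_v$. ∎

We use two concentration bounds.

**Fact 1 (Hoeffding [10]).** The mean of $n$ independent $[0,1]$-valued variables exceeds its expectation by $t$ or more with probability at most $e^{-2nt^2}$. The same bound holds for the lower tail.

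**Fact 2 (Dvoretzky–Kiefer–Wolfowitz inequality [13]).** The empirical distribution function of $n$ independent copies of a real random variable is uniformly within $\zeta$ of the true one, except with probability $2e^{-2n\zeta^2}$.

On the event in Fact 2, the true and empirical quantile functions satisfy $Q(x-\zeta)\le\hat Q(x)\le Q(x+\zeta)$ wherever these expressions are defined.

## 3 Winner Prediction when MOV is Known

### 3.1 Shrinking a Gate

The following procedure replaces a large gate by a small one without looking at any votes. Its parameters are $\Lambda\ge1$ and $\tau\in(0,\frac12]$. Put

$$\zeta=\frac{\tau}{60\Lambda},\qquad \nu=5\zeta,\qquad n=n(\Lambda,\tau)=\lceil\zeta^{-3}\rceil .$$

**Algorithm 1: Shrink$(g,\Lambda,\tau)$**, for a gate $g$ with more than $2n$ slots.

1. Let $H$ consist of the $n$ heaviest slots. Let $T=U\setminus H$ and $W=w(T)$. If $W=0$, delete $T$ and stop.
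2. Delete a uniformly random pair of distinct slots $b,b'\in H$.
3. Draw $n$ slots from $T$ independently, with probabilities proportional to their weights. Replace $T$ by *copies* of these $n$ slots, each of weight $(1-2\nu)W/n$.
4. Lower the quota by $h=\frac12(w_b+w_{b'})+\nu W$.

Call the resulting gate $g'$, and call the surviving slots of $H$ *old*.

**Lemma 2.** Let $z$ be a $P$-certificate of $g$ with finite cost and mass at most $\Lambda$. With probability at least $1-\tau$, the gate $g'$ has a $P$-certificate $z'$ such that $\mathrm{cost}(z')\le\mathrm{cost}(z)/(1-\tau)$ and $z'_u=z_u/(1-\tau)$ on every old slot.

*Proof.* If $W=0$, restrict $z/(1-\tau)$ to $H$. So assume $W>0$, and let $w'$ denote the new weights. The total weight has dropped by $2h$ and the quota by $h$. Hence, for either candidate,

$$S'\text{ winning in }g'\ \text{ and }\ w(S)\ge w'(S')+h\quad\Longrightarrow\quad S\text{ winning in }g. \tag{1}$$

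For a slot $t\in T$ of positive weight, let $D_t=Wz_t/w_t$. When $t$ is drawn as in step 3,

$$\mathbb E[D_t]\le\Lambda,\qquad \mathbb E[D_tR^P_t]\le\sum_{t\in T}z_tR_t^P .$$

Let $Q$ be the quantile function of $D_t$. We assume that the following two events occur.

- We have $z_b+z_{b'}\le\tau/2$. By Markov's inequality, this fails with probability at most $4\Lambda/(n\tau)\le\tau/2$.
- The conclusion of Fact 2 holds for both $D_t$ and $D_tR^P_t$. This fails with probability at most $4e^{-2/\zeta}\le\tau/2$.

Define $y$ on the slots of $g'$ as follows. It equals $z$ on old slots. A copy of $t$ receives $D_t/n$, except that the $\lceil\zeta n\rceil\le1.5\zeta n$ copies with the largest values of $D_tR_t^P$ receive $0$.

The cost of the copies is at most the integral over $[0,1-\zeta]$ of the empirical quantile function of $D_tR^P_t$. This is at most $\mathbb E[D_tR_t^P]$. Thus $\mathrm{cost}(y)\le\mathrm{cost}(z)$.

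Now let $S'$ be winning in $g'$ for the opponent of $P$. Suppose it consists of a set $S_0$ of old slots and $xn$ copies. At least $(x-1.5\zeta)n$ of these copies were not set to zero. The quantile comparison gives

$$y(S')\ge z(S_0)+\int_0^{x_0}Q,\qquad\text{where } x_0=\max\{0,\,x-\nu/2\}.$$

Put $x_1=\nu+(1-2\nu)x$. Sort the positive-weight slots of $T$ by increasing $D_t$, and let $S_1$ be the longest prefix of weight at most $x_1W$. No slot of $T$ is heavier than $b$ or $b'$, so

$$z(S_1)\le\int_0^{x_1}Q,\qquad w(S_1)\ge x_1W-\tfrac12(w_b+w_{b'}).$$

The set $S=S_0\cup S_1\cup\{b,b'\}$ therefore has weight at least $w'(S')+h$. By (1),

$$1\le z(S)\le y(S')+\frac\tau2+\int_{x_0}^{x_1}Q .$$

The integral is nonpositive unless $x_1>x_0$. Since $x_1-x_0\le\nu(\frac32-2x)$, that case requires $x<\frac34$, and then $x_1<\frac34$ as well. Markov's inequality gives $Q\le4\Lambda$ on $[0,\frac34]$, so the integral is at most $6\nu\Lambda=\tau/2$.

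Hence $y(S')\ge1-\tau$, and $z'=y/(1-\tau)$ is the required certificate. ∎

### 3.2 The Prediction Algorithm

We design a procedure Decide$(v,r,s,\delta)$ with the following guarantee.

> $(\ast)$ If $R^A_v\le r$, it returns A with probability at least $1-\delta$. If $R^B_v\le s$, it returns B with probability at least $1-\delta$.

The procedure examines the children in rounds of increasing precision. In each round, a child is either fixed or shown to be expensive for both candidates.

**Algorithm 2: Decide$(v,r,s,\delta)$.**

1. If $r<1$, return B. Otherwise, if $s<1$, return A.
2. If $v$ is a precinct, return the majority of $\lceil2(rs)^2\ln\frac1\delta\rceil$ samples.
3. Let $g$ be the gate of $v$. If $g$ is a dictatorship of $u$, return Decide$(u,r,s,\delta)$.
4. Let $\Delta$ be the largest number of the form $0.7\cdot2^{-j}$, $j\ge1$, with $\Delta\max(r,s)<1$.
5. While $\Delta<0.7$, perform the following *round*, with $\tau=\delta\Delta/10$ and $n=n(2/\Delta,\tau)$.
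   - (a) If $g$ has more than $2n$ slots, replace it by Shrink$(g,2/\Delta,\tau)$.
   - (b) Consider each slot $u$ in turn. If Decide$^*(u,1.05r,2\Delta s)$ returns B, fix $u$ to B. Otherwise, if Decide$^*(u,2\Delta r,1.05s)$ returns A, fix $u$ to A.
   - (c) Double $\Delta$.
6. Return A if $g$ has an A-certificate of mass less than $\frac32$, and return B otherwise.

Here Decide$^*$ takes the majority of $O(\log(n/\tau))$ independent runs of Decide with error parameter $\frac13$, so that its error is at most $\tau/(4n)$.

**Early exit.** After every single change to $g$ in step 5, check whether $g$ has become constant or a dictatorship. If it is constant, return the candidate for whom $\emptyset$ is winning.

If it is a dictatorship of $u$, let $g^-$ be the gate just before the change, and let $U^-$ be its slot set. The slot $u$ belongs to $U^-$, because the copies just made by Shrink have equal weights and so cannot be dictators. The set $U^-\setminus\{u\}$ is winning in $g^-$ for some candidate, since otherwise $g^-$ would already be a dictatorship. Make the following *exit call* and return its answer.

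- If $U^-\setminus\{u\}$ is B-winning in $g^-$, call Decide$\big(u,(1-\frac\Delta2)r,(1+\frac\Delta{10})s,(1-\frac\Delta2)\delta\big)$.
- Otherwise, call Decide$\big(u,(1+\frac\Delta{10})r,(1-\frac\Delta2)s,(1-\frac\Delta2)\delta\big)$.

The analysis tracks the product $rs$. Every call in step 5(b) reduces it by a constant factor. An exit call may reduce it only slightly, but there is just one such call, and the work preceding it is correspondingly small. This is why the depth of the tree does not enter the bound.

We first justify steps 5(b) and 6.

**Lemma 3.** Suppose a gate has a $P$-certificate of cost at most $\rho$. It still has one after a slot $u$ is fixed to $P$. If $R^P_u>\rho$, it also still has one after $u$ is fixed to the opponent.

*Proof.* Let $z$ be the certificate. In the first case, every winning set of the opponent was winning before, so we may restrict $z$.

In the second case $z_u<1$. If $S$ is winning for the opponent in the new gate, then $S\cup\{u\}$ was winning in the old one, so $z(S)\ge1-z_u$. The restriction of $z/(1-z_u)$ is therefore a certificate. Its cost is at most $(\rho-z_uR_u^P)/(1-z_u)\le\rho$. ∎

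**Lemma 4.** A gate with both an A-certificate and a B-certificate of mass less than $\frac32$ is a dictatorship.

*Proof.* Any three winning sets of the same candidate have a common slot. Otherwise the other candidate's certificate $z$ would satisfy $3\le z(S_1)+z(S_2)+z(S_3)\le2z(U)$.

If $S$ is not B-winning, then $U\setminus S$ is A-winning. Hence $S$ is not A-winning, and so $U\setminus S$ is B-winning.

Take a minimal B-winning set $S$ and a slot $u\in S$. If $\{u\}$ were not B-winning, then $S$, $U\setminus\{u\}$ and $U\setminus(S\setminus\{u\})$ would be B-winning sets with no common slot. So $\{u\}$ is B-winning, and every B-winning set contains $u$. ∎

**Lemma 5.** Algorithm 2 satisfies $(\ast)$.

*Proof.* We use induction on the height of $v$. Assume $R_v^A\le r$. The case $R_v^B\le s$ is symmetric except at step 6, where we treat both.

Step 1 is correct by Lemma 1. In step 2, A leads by $2\,\mathrm{MOV}_v-1\ge N_v/r$ votes, so Fact 1 applies. In step 3, every certificate has $z_u\ge1$, so $R^A_u\le r$.

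During step 5, let $\lambda$ be the product of the factors $(1-\tau)^{-1}$ over the calls to Shrink made so far. In the round with parameter $\Delta\le0.35$, the values of $\tau$ used so far sum to at most $\delta\Delta/5\le\Delta/15$. Hence

$$\lambda\le1+\Delta/10\le1.035 .$$

We maintain two invariants.

- (I1) Every slot $u$ has $R_u^A>\Delta r$.
- (I2) The current gate has an A-certificate of cost at most $\lambda r$.

Initially (I1) holds by Lemma 1, and (I2) holds by assumption. Together they bound the mass of the certificate by $2/\Delta$, so Lemma 2 applies in step 5(a).

Say that a round *fails* if the conclusion of Lemma 2 fails for the current certificate, or if some call Decide$^*(u,r',s')$ with $R_u^A\le r'$ returns B. A round makes at most $4n$ such calls, so it fails with probability at most $2\tau$. The probability of a failure up to and including round $\Delta$ is thus at most $0.4\,\delta\Delta$. Assume there is none.

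A slot fixed to B then has $R^A_u>1.05r\ge\lambda r$, so (I2) is preserved by Lemmas 2 and 3. A slot that survives step 5(b) has $R_u^A>2\Delta r$, so (I1) is preserved. There are three ways to finish.

*The gate becomes constant.* By (I2), $\emptyset$ is not B-winning. So the answer is A.

*The gate becomes a dictatorship of $u$.* By (I2), $R_u^A\le(1+\Delta/10)r$, which suffices for the second form of the exit call. For the first form, suppose that $U^-\setminus\{u\}$ is B-winning in $g^-$, and let $z$ be the certificate maintained for $g^-$. Then $z(U^-\setminus\{u\})\ge1$, so the invariants give

$$z_uR^A_u\le(1+\Delta/10-\Delta)\,r .$$

We claim that $z_u\ge1-\tau$, and consider the last change.

- If it was a call to Shrink, then $z_u/(1-\tau)=z_u'\ge1$ by Lemma 2.
- If it fixed a slot to A, then $\{u\}$ was already B-winning in $g^-$, so $z_u\ge1$.
- It cannot have fixed a slot to B. In that case $\{u\}$ would be A-winning in $g^-$, whereas its complement is B-winning.

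Since $\tau\le\Delta/30$, we get

$$R_u^A\le\frac{1-0.9\Delta}{1-\Delta/30}\,r\le(1-\Delta/2)\,r .$$

In either form, the exit call returns A except with probability $(1-\Delta/2)\delta$. Adding $0.4\,\delta\Delta$, the total error is at most $\delta$.

*Step 6 is reached.* Now $\Delta=0.7$, so the certificate has mass at most $1.035/0.7<\frac32$, and the answer is A. If instead $R_v^B\le s$, the same argument gives a B-certificate of mass less than $\frac32$. The gate is not a dictatorship, so Lemma 4 shows that the answer is B. ∎

**Lemma 6.** There is an absolute constant $\gamma$ such that Algorithm 2 always uses at most $(rs)^\gamma\delta^{-4}$ samples.

*Proof.* Put $X=(rs)^\gamma\delta^{-4}$, and again use induction on the height. Steps 1–3 satisfy the bound when $\gamma\ge2$.

In round $\Delta$ we have $n=O((\delta\Delta^2)^{-3})$. The round therefore runs Decide $O(n\log(n/\tau))=O((\delta\Delta^2)^{-4})$ times. Each run uses at most $81(2.1\Delta rs)^\gamma$ samples. So the round uses at most

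$$C_1\Delta^{-8}(2.1\Delta)^\gamma X\le C_1\,2.1^9\,(0.735)^{\gamma-9}\,\Delta X$$

samples, where $C_1$ does not depend on $\gamma$. For large $\gamma$, this is at most $\Delta X/2$. All rounds up to and including round $\Delta$ then use at most $\Delta X$ samples.

An exit call in round $\Delta$ multiplies $rs$ by at most $1-0.4\Delta$. For $\gamma\ge11$, it therefore uses at most

$$(1-0.4\Delta)^\gamma(1-\Delta/2)^{-4}X\le(1-0.4\Delta)^{\gamma-8}X\le(1-\Delta)X$$

samples. The total is at most $X$. ∎

If $\mathrm{MOV}\ge\varepsilon N$, then the winner $P$ has $R^P_{\mathrm{root}}\le1/\varepsilon$ by Lemma 1. We take the majority of $O(\log\frac1\delta)$ runs of Decide$(\mathrm{root},\frac1\varepsilon,\frac1\varepsilon,\frac13)$. No step uses the precinct sizes. Lemmas 5 and 6 now give our main result, with $C=2\gamma$.

**Theorem 1.** There is an absolute constant $C$ and an algorithm that solves $(\varepsilon,\delta)$-Winner Prediction for every two-candidate tiered election with $O(\varepsilon^{-C}\log\frac1\delta)$ samples, even when the turnout is hidden.

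## 4 Winner Prediction when MOV is Unknown

In this section the election is regular. Let $a_v=\mathrm{MOV}_v/N_v$ if A wins $v$, and let $a_v=0$ otherwise. Put $f=\frac{k-1}{2k}$, so that B wins a node exactly when A wins at most an $f$ fraction of its children.

**Algorithm 3: Audit$(v,\varepsilon)$.**

1. If $\varepsilon>1$, reject. Otherwise, if $v$ is a voter, accept exactly when the vote is for A.
2. For each $j\ge1$ with $\varepsilon_j=1.2^j\varepsilon\le1$, put $\eta_j=1.2^{-j}/(2j^2)$ and draw $\lceil16j/\eta_j^2\rceil$ children uniformly with replacement. On each drawn child $u$, run Audit$(u,\varepsilon_j)$, reducing its error to $\eta_j/4$ by taking the majority of $O(j)$ runs.
3. Accept exactly when, for some $j$, at least an $f+\eta_j/2$ fraction of the drawn children were accepted.

**Lemma 7.** With probability at least $\frac23$, Algorithm 3 accepts if $a_v\ge\varepsilon$ and rejects if B wins $v$.

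*Proof.* We use induction on the height. If B wins $v$, a child drawn at scale $j$ is accepted with probability at most $f+\eta_j/4$. By Fact 1, the algorithm accepts with probability at most $\sum_je^{-2j}<\frac13$.

Now let $F(t)$ be the fraction of children with $a_u\ge t$. The number $ka_v$ is the sum of the $(k+1)/2$ smallest values $a_u$. Hence

$$a_v=\int_0^\infty\max\{F(t)-f,\,0\}\,dt .$$

The integrand is at most $\frac23$. If $F(\varepsilon_j)<f+\eta_j$ for every $j$, then

$$a_v\le\tfrac23\varepsilon_1+\sum_j0.2\,\varepsilon_j\eta_j=0.8\,\varepsilon+0.1\,\varepsilon\sum_jj^{-2}<\varepsilon .$$

So $a_v\ge\varepsilon$ implies $F(\varepsilon_j)\ge f+\eta_j$ for some $j$, and necessarily $\varepsilon_j\le1$. At that scale, each drawn child is accepted with probability at least $f+3\eta_j/4$. Fact 1 finishes the proof. ∎

Let $q_h(\varepsilon)$ be the number of samples used at height $h$. For an absolute constant $C_2$,

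$$q_h(\varepsilon)\le C_2\sum_{j\ge1}j^6\,1.2^{2j}\,q_{h-1}(1.2^j\varepsilon).$$

For every $\alpha>0$, induction gives $q_h(\varepsilon)\le K_\alpha^h\varepsilon^{-2-\alpha}$, where

$$K_\alpha=\max\Big\{1,\ C_2\sum_{j\ge1}j^6\,1.2^{-\alpha j}\Big\}.$$

To predict the winner, audit both candidates at margin $2^{-i}$ for $i=1,2,\dots$, with the error of each audit reduced to $\delta/(4i^2)$. Output the first candidate accepted. A union bound yields the following.

**Theorem 2.** For every $\alpha>0$, $\delta$-Winner Prediction on regular elections with $d$ tiers can be solved with

$$O\Big(K_\alpha^d\,\varepsilon^{-2-\alpha}\log\frac{\log(2/\varepsilon)}\delta\Big)$$

samples at margin $\varepsilon$. Moreover, $K_\alpha=1$ when $\alpha$ is a sufficiently large constant.

## 5 Lower Bounds

### 5.1 Majority at Every Tier

We construct random elections in which a stronger candidate wins more children of a node, but wins them more narrowly. This weakens the signal in the popular vote. The main task is to show that no adaptive strategy recovers the whole loss.

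**The distribution.** Every node of the complete $k$-ary tree of depth $d$ receives a *type* in $\{\pm1,\pm2\}$. For a small constant $p$, define

$$\mu(\pm1)=\frac{1-p}2,\qquad\mu(\pm2)=\frac p2,\qquad \phi(\pm1)=\pm G,\qquad\phi(\pm2)=\mp0.4,$$

where $G=(1+0.4p)/(1-p)\le2$. Then $\mathbb E_\mu[\phi(t)]=0$ and $\mathbb E_\mu[\phi(t)\operatorname{sgn}t]=1$.

Fix a small $\eta>0$ and an offset $y_0\in[0,1]$. For real $y\in[-2,2]$, define the probability distribution

$$\mu_y(t)=\mu(t)\big(1+\eta(y+y_0)\phi(t)\big).$$

The root has type $+1$ or $-1$ with equal probability. The children of a node of type $y$ draw their types independently from $\mu_y$. Each child is thus positive with probability $\frac12(1+\eta(y+y_0))$. A leaf votes for A exactly when its type is positive.

**Likelihoods.** Fix a deterministic query algorithm and consider its transcript. Let $L_v(t)$ be the probability that a subtree with root type $t$ agrees with the answers obtained below $v$. Define

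$$M_v=\frac{\sum_t\mu(t)\phi(t)L_v(t)}{\sum_t\mu(t)L_v(t)},\qquad V_v=\eta^2\sum_{u\text{ child of }v}M_u^2 .$$

We have $|M_v|\le2$, and $M_v=0$ if nothing below $v$ was queried. At an internal node, $L_v(y)$ makes sense for all $y\in[-2,2]$, and as a function of $y$ it is proportional to $\prod_u(1+\eta(y+y_0)M_u)$. Consequently $\ell=\ln L_v$ satisfies

$$-\ell''(y)=(1+O(\eta))\,V_v\qquad\text{on }[-2,2]. \tag{2}$$

In (2) and in the next two lemmas, the implied constants do not depend on $p$, $\eta$ or $y_0$.

Both lemmas concern an arbitrary deterministic decision tree on the leaves below one internal node $v$, and we drop the subscript $v$. For $j\in\{1,2\}$, let $\mathbb E_j$ denote expectation when the type of $v$ is uniform on $\{j,-j\}$. Put

$$s_j=\tfrac12\big(\ell(j)-\ell(-j)\big),\qquad m_j=\tanh s_j .$$

Under $\mathbb E_j$, the number $m_j$ is the posterior mean of the sign of the type.

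**Lemma 8.** $\mathbb E_j[m_j^2]\le\mathbb E_j[s_jm_j]=(1+O(\eta))\,j^2\,\mathbb E_j[V]$.

*Proof.* The inequality follows from $|\tanh s|\le|s|$.

The likelihoods of all transcripts sum to $1$ for every $y$. Differentiating shows that $\ell'(y)$ has mean zero when the type is $y$. By (2) and Taylor's theorem,

$$\ell(y)-\ell(-y)=2y\,\ell'(y)+2y^2(1+O(\eta))V .$$

Take expectations under type $y$, and average over $y=\pm j$. This gives $\mathbb E_j[s_j\operatorname{sgn}y]=(1+O(\eta))j^2\,\mathbb E_j[V]$. Conditioning on the transcript replaces $\operatorname{sgn}y$ by $m_j$. ∎

**Lemma 9.** If $p$ is a sufficiently small constant and $\eta$ is sufficiently small in terms of $p$, then

$$\mathbb E_\mu[M^2]\le(1-p/20)\,\mathbb E_\mu[V],$$

where $\mathbb E_\mu$ denotes expectation when the type of $v$ is drawn from $\mu$.

*Proof.* Let $\pi$ be the posterior probability that the type is $\pm2$. Then $M=(1-\pi)Gm_1-0.4\,\pi m_2$, and so

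$$M^2=(1-\pi)Z+0.16\,\pi m_2^2,\qquad\text{where } Z=G^2m_1^2-\pi(Gm_1+0.4m_2)^2 .$$

Taking expectations,

$$\mathbb E_\mu[M^2]=(1-p)\,\mathbb E_1[Z]+0.16\,p\,\mathbb E_2[m_2^2]. \tag{3}$$

We claim that every transcript satisfies

$$Z\le(1-0.2p)\,s_1m_1+0.1\,pV. \tag{4}$$

We first choose a small constant $\beta>0$, and then choose $p$ small in terms of $\beta$. Note that $G^2\le1+2.9p$ for small $p$.

**Case 1:** $|s_1|\ge\beta$. Here $Z\le G^2m_1^2\le G^2\frac{\tanh\beta}{\beta}s_1m_1$. Since $\tanh\beta<\beta$, this gives (4) for small $p$.

**Case 2:** $V\ge31s_1^2$. Here $Z\le G^2m_1^2\le(1-0.2p)m_1^2+3.1\,p\,s_1^2$, which gives (4).

**Case 3:** $|s_1|<\beta$ and $V<31s_1^2$. By (2), $s_j=j\ell'(0)+O(V)$. Hence $s_2=2s_1(1+O(\beta))$ and $m_2=2m_1(1+O(\beta))$. Also $\ell$ varies by $O(\beta)$ on $[-2,2]$, so $\pi=p(1+O(\beta))$. For small $\beta$, it follows that

$$\pi(Gm_1+0.4m_2)^2\ge\big(1.8^2-O(\beta)\big)\,p\,m_1^2\ge3.1\,p\,m_1^2 .$$

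Thus $Z\le(1-0.2p)m_1^2$, which again gives (4).

By (4) and Lemma 8, $\mathbb E_1[Z]\le(1-0.1p+O(\eta))\,\mathbb E_1[V]$. Lemma 8 also gives $0.16\,\mathbb E_2[m_2^2]\le(0.64+O(\eta))\,\mathbb E_2[V]$. Substitute both bounds into (3), and use $\mathbb E_\mu[V]=(1-p)\mathbb E_1[V]+p\,\mathbb E_2[V]$. ∎

Fix such a $p$, and let $c_0=p/40$.

**Lemma 10.** For all sufficiently small $\eta$, an algorithm that distinguishes the two root types with advantage at least $\frac14$ makes $\Omega\big((1-c_0)^{-d}\eta^{-2d}\big)$ queries.

*Proof.* By averaging, we may assume that the algorithm is deterministic. Suppose it makes at most $q$ queries.

Let $v$ be an internal node other than the root, and condition on all types outside its subtree. The algorithm then acts on that subtree as a deterministic decision tree. The type of $v$ has law $\mu_y$, where $y$ is the type of its parent, and $\mu_y/\mu\in[1-6\eta,1+6\eta]$. Since $M_v^2$ and $V_v$ are nonnegative, Lemma 9 gives

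$$\mathbb E[M_v^2]\le(1-c_0)\,\mathbb E[V_v]$$

for small $\eta$.

Let $X_i$ be the expected sum of $M_v^2$ over the nodes at depth $i$. Then $X_i\le(1-c_0)\eta^2X_{i+1}$ for $1\le i<d$, and $X_d\le4q$. At the root, Lemma 8 gives

$$\mathbb E_1[m_1^2]\le2\eta^2X_1\le8(1-c_0)^{d-1}\eta^{2d}q .$$

The total variation distance between the two transcript distributions is $\mathbb E_1|m_1|$. If it is at least $\frac14$, the left side is at least $\frac1{16}$. ∎

It remains to compute the margins.

**Theorem 3.** There are constants $\kappa>1$ and $\eta_0\in(0,1)$ with the following property. For all $d\ge1$ and $\varepsilon\le\eta_0^d$, each of these problems needs $\Omega(\kappa^d\varepsilon^{-2})$ samples:

- (a) $\frac13$-Winner Prediction at margin $\varepsilon$, on regular elections with $d$ tiers;
- (b) $(\varepsilon,\frac13)$-Winner Prediction with hidden turnout, on elections with $d$ tiers of unweighted majority.

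*Proof.* Let $\xi=c_0/4$, $\omega=(4\varepsilon)^{1/d}$ and $\eta=\omega/(1-\xi)$. Taking $\eta_0$ small makes $\eta$ as small as required. The bound of Lemma 10 is then $\Omega(\kappa^d\varepsilon^{-2})$, with $\kappa=(1-\xi)^2/(1-c_0)>1$.

Take $k$ odd and large. By Fact 1 and a union bound, the following holds with probability at least $0.99$ for each root type: at every internal node of type $y$, the fraction of positive children is within $\eta\xi/4$ of $\frac12(1+\eta(y+y_0))$. We compute margins on this event.

(a) Take $y_0=1-\xi$. Fewer than half the children of a negative node are positive. At least a $\frac12+\omega$ fraction of the children of a positive node are positive. So A wins exactly the positive nodes.

Overturning a positive node requires overturning at least $\omega k$ positive children. A positive root therefore gives $\mathrm{MOV}\ge\omega^dN\ge\varepsilon N$.

Suppose a predictor uses $q$ samples at margin $\varepsilon$. It answers A within $q$ samples with probability at least $\frac23$ when the root is positive, and at most $\frac13$ when the root is negative. Allowing for the exceptional event, the advantage exceeds $\frac14$, and Lemma 10 applies.

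(b) Take $y_0=0$, and let $\eta'=\eta(1-\xi/2)$. Every internal node has at least $k_0=\lceil k(1+\eta')/2\rceil$ children of its own sign. Call the root *loyal*, and recursively choose $k_0$ such children of each loyal node to be loyal.

Give every loyal precinct $k^d$ voters, and every other precinct one voter. Each precinct votes unanimously according to its sign, so a sample reveals only that sign. We have $N\le2k^dk_0^d$.

Overturning a loyal node requires overturning at least $k_0-k/2$ loyal children. For $\eta\le\xi/2$, this gives

$$\mathrm{MOV}\ge\frac{k^d}2\Big(k_0-\frac k2\Big)^d\ge\frac N4\Big(\frac{\eta'}{1+\eta'}\Big)^d\ge\frac N4\,\omega^d=\varepsilon N$$

for both root types. Lemma 10 applies again. ∎

Combining Theorems 1–3, and using $d\le\lfloor\log_{1/\eta_0}\frac1\varepsilon\rfloor$ tiers in the lower bound, we obtain the following.

**Corollary 1.** Fix $\delta=\frac13$. There are constants $c>0$ and $C$ such that each of the following has sample complexity between $\Omega(\varepsilon^{-2-c})$ and $O(\varepsilon^{-C})$:

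- $(\varepsilon,\delta)$-Winner Prediction for tiered elections with hidden turnout;
- $\delta$-Winner Prediction for regular elections.

Restricted to at most $d(\varepsilon)\ge1$ tiers, the second problem has sample complexity $\varepsilon^{-2-o(1)}$ if and only if $d(\varepsilon)=o(\log\frac1\varepsilon)$.

**Remark.** If units may split their delegations, the lower bound holds even when both margin and turnout are known. Let each unit send $m$ delegates to its parent, where $m\ge2/\xi$ is an odd constant. If A has relative lead $x$ among the votes a unit receives, let the relative lead in its delegation be the attainable value nearest to $x/\omega$. The majority of the root's delegation wins.

With $y_0=0$ and one-voter precincts, every unit has $|x|\ge\eta'\ge\omega(1+1/m)$, so all delegations are unanimous. Moving a delegation's lead by $2j/m$ requires moving $x$ by at least $2j\omega/m$. Induction down the tree gives $\mathrm{MOV}\ge\omega^dN/2$, and Lemma 10 applies.

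### 5.2 General Quotas

Let $k\ge4$ be even. Take the complete $k$-ary tree of depth $k$ with one-voter precincts, so that $N=k^k$. Candidate A wins a node if it wins at least two of its children.

We mark some edges at random, and a voter votes for A exactly when the path from the root to that voter contains a mark. Nodes choose their marks independently and uniformly, in one of two ways.

- In $\mathcal D_B$, every internal node marks one edge to a child.
- In $\mathcal D_A$, internal nodes at even depth mark two such edges, and those at odd depth mark none.

**Lemma 11.** Under $\mathcal D_B$, B always wins and $\mathrm{MOV}=1$. Under $\mathcal D_A$, A always wins and $\mathrm{MOV}\ge N/128$.

*Proof.* Call a node *open* if the path to it contains no mark. Every other node is unanimous for A.

Under $\mathcal D_B$, induction shows that A wins exactly one child of each open internal node. So B wins the root. Changing the vote at one open leaf overturns all its ancestors.

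Now consider $\mathcal D_A$, and define the relative margins $a_v$ as in Section 4. Under the present rule, $ka_v$ is the sum of the children's values with the largest omitted. A unanimous node of height $h$ has value $(1-1/k)^h\ge\frac14$, which is the largest possible at that height.

Let $b_h$ be the value of an open node of height $h$. Always $b_h\ge(1-2/k)b_{h-1}$. At each of the $k/2$ levels with two marks, we may add $\frac1{4k}$ to the right side. Therefore $b_k\ge\frac18(1-2/k)^k\ge\frac1{128}$. ∎

**Lemma 12.** For any fixed set of $n$ voters, the distributions of their votes under $\mathcal D_A$ and $\mathcal D_B$ have total variation distance at most $5n/k$.

*Proof.* Partition the edges into *blocks*, each consisting of the two levels of edges below an internal node of even depth. Call a two-edge path from the top to the bottom of a block a *segment* if it leads towards one of the $n$ voters. The votes are determined by which segments contain marks. Different blocks are independent, so it suffices to sum the total variation distances over blocks.

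At most $nk/2$ blocks have exactly one segment. Such a segment contains a mark with probability $2/k$ under $\mathcal D_A$, and $2/k-1/k^2$ under $\mathcal D_B$. These blocks contribute at most $n/(2k)$ in total.

In a block with $t\ge2$ segments, some segment contains a mark with probability at most $2t/k$ under either distribution. So the block contributes at most $2t/k$. The numbers $t-1$ sum to $n-1$ over these blocks, so their total contribution is at most $4n/k$. ∎

A deterministic decision tree of depth $q$ mentions fewer than $2^q$ voters. By Lemma 12 and averaging, any algorithm making $q$ queries distinguishes the two distributions with advantage at most $5\cdot2^q/k$. Constant advantage thus requires $q=\Omega(\log k)=\Omega(\log\log N)$. Together with Lemma 11, this proves our last result.

**Theorem 4.** There is a family of unweighted tiered elections with one-voter precincts for which each of the following tasks needs $\Omega(\log\log N)$ samples, at error probability $\frac13$:

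- $\delta$-Winner Prediction at margin $1/128$;
- estimating MOV within an additive error of $N/300$;
- testing the property "B wins" with distance parameter $1/128$.

## 6 Conclusion and Future Work

Every two-candidate hierarchy of weighted votes can be polled with a number of samples polynomial in the inverse of a known margin. Deep hierarchies nevertheless break the quadratic rate, and with general quotas the margin must be known in advance.

Three questions remain open.

1. What are the optimal exponents in Corollary 1?
2. Do $O(\varepsilon^{-2}\log\frac1\delta)$ samples suffice when the margin and turnout are both known and every unit is winner-take-all? Our lower bounds do not cover this case.
3. Does Theorem 1 extend to plurality with more than two candidates?
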